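\documentclass[a4paper,twoside,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title[Freezing in mixed Hegselmann-Krause dynamics]{The critical dimension for freezing\\ in mixed Hegselmann-Krause group dynamics\\ with bounded opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\allowdisplaybreaks

\begin{abstract}
We study group interaction in the mixed Hegselmann-Krause (HK) model on infinite social graphs, where the energy used on finite graphs is typically infinite. Suppose that the initial opinions are bounded and that the degrees of stubbornness stay bounded away from one. If balls of radius $r$ have $O(r^2)$ vertices uniformly, as in $\Z^2$, we prove that each edge opens or closes a bounded number of times, and that any two vertices joined by eventually open edges approach each other. This is sharp: in the synchronous model an edge can open and close forever on $\Z^d$ for every $d\geq3$, and on a tree of growth $r^{2+\gamma}$ for every $\gamma>0$. On any Cayley graph, such behavior has probability zero when the bounded initial opinions and the stubbornness are independent and translation invariant, the latter being i.i.d.\ in time. As an application, the synchronous model on $\Z^d$ with independent uniform opinions on $[0,1]$ reaches weak consensus for all thresholds above a constant smaller than one, and above $1/2+o(1)$ as $d\to\infty$.
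\end{abstract}

\maketitle

\section{Introduction}
In the Hegselmann-Krause (HK) model~\cite{HK}, individuals repeatedly average those opinions that lie within a confidence threshold $\epsilon>0$ of their own. Fortunato~\cite{Fortunato} restricted the averaging to neighbors in a social graph. The mixed HK model of Li~\cite{mHK,mHK2}, like the inertial model of Chazelle and Wang~\cite{CW}, also lets individuals keep a varying share of their current opinion. The basic question about these models is whether the population ends up in fixed groups whose members agree. For the synchronous model on a finite graph it does~\cite{Lorenz}, and Parasnis, Franceschetti and Touri~\cite[Lemma 5]{PFT} showed that at most $O(n^5)$ link breaks occur among $n$ individuals. With unequal thresholds, the influence relation of a finite population can already change forever~\cite{HOW}. We keep a common threshold and consider the question on infinite graphs, the setting proposed in~\cite{Li}.

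Let the \emph{social graph} $G=(V,E)$ be connected with maximum degree $1\leq\Delta<\infty$. Write $i\sim j$ if $(i,j)\in E$, $\dist$ for the graph distance and $B(v,r)$ for the closed ball. Individual $i$ has an opinion $x_i(t)\in\mathbb{R}^m$ and a \emph{degree of stubbornness} $\alpha_i(t)\in[0,1]$ at time $t=0,1,\dots$. An edge $(i,j)$ is \emph{open} at time $t$ if $\norm{x_i(t)-x_j(t)}\leq\epsilon$ in the Euclidean norm, and \emph{blocked} otherwise. The open edges form the \emph{profile}. Let $\mathscr{N}_i(t)$ consist of $i$ and its neighbors in the profile. Under group interaction, the only mode considered here, opinions evolve by
\begin{equation}\label{Eq: mHK}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|\mathscr{N}_i(t)|}\sum_{j\in\mathscr{N}_i(t)}x_j(t).
\end{equation}
The \emph{synchronous} model is the case $\alpha\equiv0$. We assume that the initial opinions are bounded. By rescaling we may take $\norm{x_i(0)}\leq1$ for all $i$. Then $\norm{x_i(t)}\leq1$ at all times, and we may take $\epsilon\leq2$.

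An edge \emph{switches} at time $t$ if it is open at exactly one of the times $t$ and $t+1$. The profile \emph{freezes} if every edge switches finitely often, and the eventually open edges then form the \emph{limit profile}. The dynamics \emph{settles} if the profile freezes and $\norm{x_i(t)-x_j(t)}\to0$ for all $i,j$ in the same component of the limit profile. There is \emph{weak consensus} if $\norm{x_i(t)-x_j(t)}\to0$ for all $i,j\in V$. Unbounded opinions need not settle, as the stationary configuration $x_i=i\epsilon$ on $\Z$ shows~\cite{Li}.

The main tool on finite graphs is the energy $\sum_i h_i(t)$, where
$$h_i(t)=\sum_{j\sim i}\big(\norm{x_i(t)-x_j(t)}^2\wedge\epsilon^2\big).$$
It goes back to~\cite{RMF} and was adapted to social graphs and stubbornness in~\cite{BS,CW,mHK,mHK2}. Its decrease controls the squared steps of the individuals. On an infinite graph, however, the energy is typically infinite, and a finite region may be supplied with energy from far away forever. The two theorems on group interaction in~\cite{Li} treat paths and certain regular graphs, in situations where all edges are open and remain so. Lemma~10 of that paper asserts that $x_i(t+1)-x_i(t)\to0$ on every locally finite graph. Its proof needs finite energy, and we show that the assertion fails on $\Z^3$.

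Three other lines of work are close to ours. For the Deffuant model with independent uniform opinions on $[0,1]$, Lanchier~\cite{Lanchier} found the critical threshold $1/2$ on $\Z$, and H\"aggstr\"om and Hirscher~\cite{HH} proved weak consensus on $\Z^d$ above $3/4$. Their arguments use conservation of the sum of opinions, which fails for~\eqref{Eq: mHK}. For majority dynamics on infinite graphs, an energy with exponentially decaying weights is a Lyapunov function~\cite{Moran,GH,TT}. We borrow these weights, but that argument relies on the states being discrete. Finally, Gallay and Slijep\v{c}evi\'c~\cite{GS,Slijepcevic} showed that bounded trajectories of a broad class of dissipative systems in one or two dimensions are near equilibrium for most times. In their class one cannot replace most times by all large times, even in one dimension~\cite[Example 5.7]{GS}. For~\eqref{Eq: mHK} we bound the total number of exceptional times.

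\section{Main results}
Let
$$e_i(t)=\sum_{j\in\mathscr{N}_i(t)}\norm{x_i(t)-x_j(t)}^2$$
be the disagreement of $i$ with its neighbors in the profile. Our main theorem bounds the number of times that this disagreement is noticeable. It requires no randomness or symmetry, and the degrees of stubbornness may depend on the opinions in any way. It covers $\Z$, $\Z^2$, their finite range versions and all their connected subgraphs.

\begin{theorem}\label{Thm: plane}
Assume that $\norm{x_i(0)}\leq1$ for all $i$, and that
\begin{equation}\label{Eq: hyp}
|B(v,r)|\leq\kappa r^2\quad\hbox{and}\quad\alpha_v(t)\leq\bar\alpha<1\qquad\hbox{for all }v\in V,\ r\geq1,\ t\geq0.
\end{equation}
For every $\delta>0$ there are finite constants $C_1$, $C_2$ and $R$, depending only on $\kappa,\bar\alpha,\epsilon$ and $\delta$, such that for every vertex $o$,
\begin{equation}\label{Eq: main}
\#\{t\geq0:e_o(t)>\delta^2\}\leq C_1\sum_{i\in V}\exp\big(-\dist(o,i)/R\big)\,h_i(0)\leq C_2.
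\end{equation}
The number of switches of each edge is bounded in terms of $\kappa,\bar\alpha$ and $\epsilon$ alone. Moreover, the dynamics settles, $x_i(t+1)-x_i(t)\to0$ for all $i$, and $x_i(t)$ converges whenever $i$ lies in a finite component of the limit profile.
\end{theorem}

The constants do not depend on the dimension $m$ of the opinions, nor on the size of $G$ when $G$ is finite. Opinions in an infinite component need not converge. For example, in the synchronous model on $\Z$ with initial opinions in $\{0,\epsilon/2\}$, the opinion $x_0(t)$ is the expected initial opinion at the position of a lazy random walk. It oscillates if the two values alternate on annuli that grow fast enough, as for the heat equation~\cite{CE}.

The next theorem shows that the exponent $2$ in~\eqref{Eq: hyp} cannot be raised.

\begin{theorem}\label{Thm: space}
Consider the synchronous model on $\Z^d$ with $d\geq3$ and $0<\epsilon\leq2/5$. There are initial opinions in $[-1,1]$ for which some edge switches infinitely often and $x_i(t+1)-x_i(t)\not\to0$ for some $i$. For every $\gamma>0$, the same is true on some tree with $\sup_v|B(v,r)|=O(r^{2+\gamma})$.
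\end{theorem}

Thus the synchronous model on $\Z^d$ settles from all bounded initial opinions if and only if $d\leq2$. In higher dimensions, settling is restored by translation invariance. Call a random field on a Cayley graph \emph{invariant} if its law is preserved by the translations of the group. The following theorem allows $\alpha_i(t)=1$, so it includes the asynchronous rule in which each individual updates independently with probability $p$.

\begin{theorem}\label{Thm: invariant}
Let $G$ be a Cayley graph of degree $\Delta$, and let $x(0)$ be invariant with $\norm{x_i(0)}\leq1$. Assume that the fields $(\alpha_i(t))_{i\in V}$, $t\geq0$, are i.i.d., invariant and independent of $x(0)$, and that $p=\Ex[1-\alpha_i(t)]>0$. Then for every vertex $o$,
$$\sum_{t\geq0}\Ex\,e_o(t)\leq\frac{576\,\Delta^3}{p^2\epsilon^4}.$$
Each edge has a finite expected number of switches, and the dynamics settles almost surely.
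\end{theorem}

Simulations in~\cite{Fortunato} suggest that, for uniform opinions on large graphs of bounded degree, consensus sets in at $\epsilon=1/2$. We obtain a consensus phase on every $\Z^d$, which extends arbitrarily close to this value in high dimension.

\begin{theorem}\label{Thm: consensus}
Consider the synchronous model on $\Z^d$ with independent initial opinions uniform on $[0,1]$. There is $\epsilon_*<1$, independent of $d$, such that weak consensus holds almost surely for every $\epsilon>\epsilon_*$. For each $a>0$ there is a constant $C_a$ such that it also holds almost surely for every $\epsilon>1/2+C_ad^{-a}$.
\end{theorem}

We do not prove that consensus fails below $1/2$. We also do not know whether random asynchronous updates settle on $\Z^2$ from every bounded initial configuration.

\section{Properties of the model}
The time argument is omitted when it equals $t$. Let $b_i$ be the number of blocked edges at $i$, and put
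$$n_i=|\mathscr{N}_i|,\qquad u_i=x_i(t+1)-x_i(t),\qquad F_i=\sum_{j\in\mathscr{N}_i}(x_j-x_i).$$
The definitions and~\eqref{Eq: mHK} give
\begin{equation}\label{Eq: basic}
h_i=e_i+\epsilon^2b_i,\quad n_iu_i=(1-\alpha_i)F_i,\quad \langle F_i,u_i\rangle\geq n_i\norm{u_i}^2,\quad \norm{u_i}\leq\sqrt{e_i}.
\end{equation}
For a real function $\psi$ on $V$, let $|\nabla\psi|_i=\max_{j\sim i}|\psi_j-\psi_i|$. We first reduce settling to a statement about $e_i$.

\begin{lemma}\label{switch}
If the edge $(i,j)$ switches at time $t$, then one of $e_i(t)$, $e_j(t)$, $e_i(t+1)$ exceeds $\epsilon^2/9$. If $e_i(t)\to0$ for all $i$, then the dynamics settles, $u_i(t)\to0$ for all $i$, and the opinions in each finite component of the limit profile converge.
\end{lemma}

\begin{proof}
Suppose that all three numbers are at most $\epsilon^2/9$. Then $\norm{u_i},\norm{u_j}\leq\epsilon/3$. If the edge is open at one of the times $t$, $t+1$, the two opinions are within $\epsilon/3$ at that time, hence within $\epsilon$ at the other. So the edge does not switch.

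If $e_i(t)\to0$ for all $i$, it follows that the profile freezes. Differences along eventually open edges tend to zero, so the dynamics settles, and $u_i\to0$ by~\eqref{Eq: basic}. Once the edges meeting a finite component have stopped switching, the convex hulls of its opinions form a decreasing sequence of compact sets whose diameters tend to zero.
\end{proof}

The next lemma is a weighted form of the energy inequality of~\cite{RMF,CW,mHK}. Put $f_{ij}=2\langle x_i-x_j,u_i\rangle+2\norm{u_i}^2$ if $(i,j)$ is open at time $t$, and $f_{ij}=0$ otherwise.

\begin{lemma}\label{energy}
For every vertex $i$ and every $w:V\to[0,\infty)$,
\begin{align}
h_i(t+1)-h_i(t)&\leq\sum_{j\sim i}(f_{ij}+f_{ji}),\label{Eq: f1}\\
\sum_{j\sim i}(w_i+w_j)f_{ij}&\leq-4w_i\norm{u_i}^2+4\Delta|\nabla w|_i\sqrt{e_i}\,\norm{u_i}.\label{Eq: f2}
\end{align}
For every square summable $\psi\geq0$,
\begin{equation}\label{Eq: energy}
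\sum_i\psi_i^2\big(h_i(t+1)-h_i(t)\big)\leq-3\sum_i\psi_i^2\norm{u_i}^2+20\Delta^2\sum_i|\nabla\psi|_i^2\,e_i.
\end{equation}
\end{lemma}

\begin{proof}
On a blocked edge, $\norm{x_i-x_j}^2\wedge\epsilon^2$ cannot increase. On an open edge it increases by at most
$$2\langle x_i-x_j,u_i-u_j\rangle+\norm{u_i-u_j}^2\leq f_{ij}+f_{ji}.$$
This gives~\eqref{Eq: f1}. By~\eqref{Eq: basic},
$$\sum_{j\sim i}f_{ij}=-2\langle F_i,u_i\rangle+2(n_i-1)\norm{u_i}^2\leq-2\norm{u_i}^2\quad\hbox{and}\quad|f_{ij}|\leq4\sqrt{e_i}\,\norm{u_i}.$$
Writing $w_i+w_j=2w_i+(w_j-w_i)$ gives~\eqref{Eq: f2}.

Now take $w=\psi^2$. By~\eqref{Eq: f1}, the left side of~\eqref{Eq: energy} is at most the absolutely convergent sum $\sum_i\sum_{j\sim i}(w_i+w_j)f_{ij}$. Since $|\nabla w|_i\leq2\psi_i|\nabla\psi|_i+|\nabla\psi|_i^2$, the last term of~\eqref{Eq: f2} is at most $\psi_i^2\norm{u_i}^2+(16\Delta^2+4\Delta)|\nabla\psi|_i^2e_i$.
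\end{proof}

Lemma~\ref{energy} controls steps by disagreement. The standard Caccioppoli argument gives control in the opposite direction, whatever the shape of the profile.

\begin{lemma}\label{Caccioppoli}
For every square summable $\psi\geq0$,
$$\sum_i\psi_i^2e_i\leq4\sum_i\psi_i^2\norm{F_i}+4\Delta\sum_i|\nabla\psi|_i^2.$$
\end{lemma}

\begin{proof}
For an open edge $(i,j)$, put $z=\norm{x_i-x_j}$. Since $\norm{x_i+x_j}\leq2$,
$$\langle\psi_i^2x_i-\psi_j^2x_j,x_i-x_j\rangle\geq\frac{\psi_i^2+\psi_j^2}{2}z^2-|\psi_i^2-\psi_j^2|z\geq\frac{\psi_i^2+\psi_j^2}{4}z^2-2(\psi_i-\psi_j)^2.$$
Sum over the open edges. The left side sums to $-\sum_i\psi_i^2\langle x_i,F_i\rangle\leq\sum_i\psi_i^2\norm{F_i}$. The right side sums to at least $\frac14\sum_i\psi_i^2e_i-\Delta\sum_i|\nabla\psi|_i^2$.
\end{proof}

In the next two lemmas we assume~\eqref{Eq: hyp}, and $C$ denotes constants that depend only on $\kappa$ and $\bar\alpha$ and may change from line to line. We have $\Delta+1\leq\kappa$ and $\norm{F_i}\leq\kappa\norm{u_i}/(1-\bar\alpha)$, so Lemma~\ref{Caccioppoli} yields
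\begin{equation}\label{Eq: Cacc}
\sum_i\psi_i^2e_i\leq C\sum_i\psi_i^2\norm{u_i}+C\sum_i|\nabla\psi|_i^2.
\end{equation}
Under quadratic growth, the classical logarithmic cutoff makes the last sum small.

\begin{lemma}\label{cutoff}
Assume~\eqref{Eq: hyp}.
\begin{itemize}
\item[(a)] For $v\in V$ and integers $s,k\geq1$, there is $\chi_v:V\to[0,1]$ that equals $1$ on $B(v,s)$, vanishes outside $B(v,2^ks)$ and satisfies $\sum_i|\nabla\chi_v|_i^2\leq45\kappa/k$.
\item[(b)] For $\delta>0$ there are $r(\delta)\geq1$ and $\eta(\delta)\in(0,1]$, depending only on $\kappa,\bar\alpha,\delta$, such that $e_i(t)>\delta^2$ implies $\norm{u_v(t)}>\eta(\delta)$ for some $v\in B(i,r(\delta))$.
\end{itemize}
\end{lemma}

\begin{proof}
Between the two radii, let $\chi_v(i)=1-k^{-1}\log_2(\dist(v,i)/s)$. Then
$$|\nabla\chi_v|_i\leq\frac{3}{k\max\{s,\dist(v,i)\}},$$
and $|\nabla\chi_v|$ vanishes outside $B(v,2^ks)$. The ball $B(v,s)$ contributes at most $9\kappa/k^2$ to the sum, and each of the $k$ dyadic shells around it at most $36\kappa/k^2$. This proves~(a). Applying~\eqref{Eq: Cacc} to $\chi_i$ with $s=1$ gives
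$$e_i\leq C4^k\max_{v\in B(i,2^k)}\norm{u_v}+C/k.$$
For (b), choose $k$ with $C/k\leq\delta^2/2$, put $r(\delta)=2^k$, and choose $\eta(\delta)$ with $C4^k\eta(\delta)\leq\delta^2/2$.
\end{proof}

We come to the key estimate. A cutoff that is fixed in time produces an error in~\eqref{Eq: energy} at every step, and these errors need not be summable. We therefore count the energy of open edges only in a space-time neighborhood of the large steps, while counting blocked edges everywhere. The mismatch costs nothing, because edges switch only near large steps. The total error is then proportional to the weighted number of large steps, rather than to the elapsed time. For a suitable size of neighborhood, it is at most half of the energy that those steps dissipate.

\begin{lemma}\label{key}
Assume~\eqref{Eq: hyp} and let $0<\eta\leq\eta(\epsilon/3)$. There is $R\geq1$, depending only on $\kappa,\bar\alpha,\epsilon,\eta$, such that for every $o\in V$, with $W_i=\exp(-\dist(o,i)/R)$,
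$$\sum_vW_v\,\#\{t\geq0:\norm{u_v(t)}>\eta\}\leq\frac{2}{\eta^2}\sum_iW_ih_i(0).$$
\end{lemma}

\begin{proof}
Let $r_0$ be the least power of two with $r_0\geq r(\epsilon/3)+1$. The value of $R$ is chosen in Step~4, and the constants $C$ do not depend on it. The weights are summable by~\eqref{Eq: hyp}, and $W_i\leq3W_v$ when $\dist(i,v)\leq R$. Fix an integer $T\geq1$ and put
$$J=\{(v,\tau):0\leq\tau<T,\ \norm{u_v(\tau)}>\eta\},\qquad N=\sum_{(v,\tau)\in J}W_v,\qquad H=\sum_iW_ih_i(0).$$
Both $N$ and $H$ are finite. It suffices to prove $N\leq2H/\eta^2$ with $R$ independent of $T$. Since $\eta\leq1$, we may assume that $H<N$.

For an integer $s\geq1$, let $U_s$ be the set of pairs $(i,t)$ with $0\leq t<T$ such that $\dist(i,v)\leq s$ and $|t-\tau|\leq s^2$ for some $(v,\tau)\in J$. Define
$$K(s)=\sum_{U_s}W_i\norm{u_i(t)}^2,\qquad L(s)=\sum_{U_s}W_i\norm{u_i(t)},\qquad D(s)=\sum_{U_s}W_ie_i(t).$$
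As $J\subset U_s$, we have $K(s)\geq\eta^2N$. For $s\leq R$, the growth bound and $\norm{u_i}\leq2$ give
\begin{equation}\label{Eq: volume}
\sum_{U_s}W_i\leq9\kappa s^4N\qquad\hbox{and}\qquad K(s)\leq36\kappa s^4N.
\end{equation}
By Lemmas~\ref{switch} and~\ref{cutoff}(b),
\begin{equation}\label{Eq: near}
\hbox{if $t+1<T$ and $b_i(t+1)\neq b_i(t)$, then $(i,t)\in U_{r_0}$.}
\end{equation}

\emph{Step 1. If $r_0\leq s\leq R$, then $K(s)\leq H+Cs^{-2}D(2s)$.}

Let $\zeta(y)=\max\{0,\min\{1,2-y\}\}$, and for $0\leq t<T$ put
$$\phi_i(t)=\max_{(v,\tau)\in J}\min\big\{\zeta(\dist(i,v)/s),\ \zeta(|t-\tau|/s^2)\big\}.$$
This function equals $1$ on $U_s$. It changes by at most $1/s$ along an edge and by at most $1/s^2$ in one time step. If $\phi(t)$ is positive at $i$ or at a neighbor of $i$, then $(i,t)\in U_{2s}$. Define
\begin{align*}
Z_t&=\sum_iW_i\big[\phi_i(t)^2h_i(t)+(1-\phi_i(t)^2)\epsilon^2b_i(t)\big]=\sum_iW_i\big[\phi_i(t)^2e_i(t)+\epsilon^2b_i(t)\big],\\
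Z_t'&=\sum_iW_i\big[\phi_i(t)^2h_i(t+1)+(1-\phi_i(t)^2)\epsilon^2b_i(t)\big].
\end{align*}
The function $\psi_i=\sqrt{W_i}\,\phi_i(t)$ satisfies $|\nabla\psi|_i\leq\sqrt{W_i}(1/s+1/R)\leq2\sqrt{W_i}/s$, and $|\nabla\psi|_i=0$ unless $(i,t)\in U_{2s}$. Hence~\eqref{Eq: energy} gives
\begin{equation}\label{Eq: Z1}
Z_t'-Z_t\leq-3\sum_{i:(i,t)\in U_s}W_i\norm{u_i(t)}^2+\frac{C}{s^2}\sum_{i:(i,t)\in U_{2s}}W_ie_i(t).
\end{equation}
If $t+1<T$, then by~\eqref{Eq: near} we may replace $b_i(t)$ with $b_i(t+1)$ in $Z_t'$. Therefore
\begin{equation}\label{Eq: Z2}
\begin{split}
Z_{t+1}-Z_t'&=\sum_iW_i\big(\phi_i(t+1)^2-\phi_i(t)^2\big)e_i(t+1)\\
&\leq\frac{2}{s^2}\sum_{i:(i,t+1)\in U_{2s}}W_ie_i(t+1).
\end{split}
\end{equation}
Add~\eqref{Eq: Z1} over $t\leq T-1$ and~\eqref{Eq: Z2} over $t\leq T-2$. The claim follows from $Z_0\leq H$ and $Z'_{T-1}\geq0$.

\smallskip
\emph{Step 2. If $s,k\geq1$ and $2^ks\leq R$, then $D(s)\leq CL(2^ks)+Cs^2N/k$.}

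Fix $0\leq t<T$ and let $J_t=\{(v,\tau)\in J:|t-\tau|\leq s^2\}$. With $\chi_v$ from Lemma~\ref{cutoff}(a), put
$$\psi_i=\max_{(v,\tau)\in J_t}\sqrt{W_v}\,\chi_v(i),$$
where an empty maximum is zero. Then $\psi_i^2\geq W_i/3$ if $(i,t)\in U_s$. Also $\psi_i^2\leq3W_i$ for all $i$, and $\psi_i=0$ unless $(i,t)\in U_{2^ks}$. A difference of maxima is bounded by the maximum of the differences, so
$$\sum_i|\nabla\psi|_i^2\leq\sum_{(v,\tau)\in J_t}W_v\sum_i|\nabla\chi_v|_i^2\leq\frac{45\kappa}{k}\sum_{(v,\tau)\in J_t}W_v.$$
Apply~\eqref{Eq: Cacc} and sum over $t$. Each element of $J$ belongs to at most $3s^2$ of the sets $J_t$, which proves the claim.

Steps 1 and 2 together give
\begin{equation}\label{Eq: recursion}
K(s)\leq H+\frac{CN}{k}+\frac{C}{s^2}L(2^{k+1}s)\qquad\hbox{if }s\geq r_0,\ k\geq1,\ 2^{k+1}s\leq R.
\end{equation}

\emph{Step 3. If $S\geq r_0$ is a power of two and $S^9\leq R$, then $K(S)\leq CN$.}

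Let $r_0\leq s\leq R/4$. By the Cauchy-Schwarz inequality and~\eqref{Eq: volume}, $L(4s)\leq Cs^2\sqrt{NK(4s)}$. Using~\eqref{Eq: recursion} with $k=1$ and $H<N$, we get
$$K(s)\leq CN+C\sqrt{NK(4s)}\leq C'N+\frac{K(4s)}{512},$$
where $C'$ depends only on $\kappa$ and $\bar\alpha$. Iterate this $j$ times from $s=S$, where $2^j=S^4$. This is allowed because $4^jS=S^9\leq R$. By~\eqref{Eq: volume},
$$K(S)\leq2C'N+512^{-j}\cdot36\kappa\cdot256^jS^4N=(2C'+36\kappa)N.$$

\emph{Step 4. Choice of the scale.}

Let $k,n\geq1$ be integers, to be fixed below, and put $S=2^{k+n}r_0$ and $R=S^9$. For $0\leq l<n$, let $s_l=2^lr_0$ and $\sigma_l=2^{k+1}s_l\leq S$. Let $\beta=n^{-1/2}$. For every $z\geq0$,
$$\frac{z}{\sigma_l^2}\leq\frac{\beta}{\sigma_l^4}+\frac{z}{\sigma_l^2}\mathbf{1}\{\sigma_l^{-2}<z/\beta\}\qquad\hbox{and}\qquad\sum_{l<n}\frac{z}{\sigma_l^2}\mathbf{1}\{\sigma_l^{-2}<z/\beta\}\leq\frac{4z^2}{3\beta},$$
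the second sum being geometric. Take $z=\norm{u_i(t)}$, multiply the first inequality by $W_i$, and sum over $(i,t)\in U_{\sigma_l}\subset U_S$ and over $l$. By~\eqref{Eq: volume} and Step~3,
$$\sum_{l<n}\frac{L(\sigma_l)}{\sigma_l^2}\leq9\kappa\beta nN+\frac{4K(S)}{3\beta}\leq C\sqrt n\,N.$$
So $L(\sigma_l)\leq C\sigma_l^2N/\sqrt n$ for some $l$. For this $l$, inequality~\eqref{Eq: recursion} gives
$$\eta^2N\leq K(s_l)\leq H+C\Big(\frac1k+\frac{4^k}{\sqrt n}\Big)N.$$
Choose first $k$ and then $n$ so that the coefficient of $N$ on the right is at most $\eta^2/2$. These choices depend only on $\kappa,\bar\alpha,\eta$, and they give $N\leq2H/\eta^2$.
\end{proof}

On a transient graph, bounded opinions far away can keep pulling on an edge with a force that does not fade. We use this to open and block one edge repeatedly. Two standard facts are needed about the effective resistance $\rho$ from a vertex $o$ to infinity~\cite[Chapter 2]{LP}. First, $1/\rho$ equals $\deg(o)$ times the probability that simple random walk from $o$ never returns. Second, by Thomson's principle, $\rho$ is at most the sum over the edges of the squared values of any unit flow from $o$ to infinity. In the next lemma the normalization $\norm{x_i}\leq1$ is dropped.

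\begin{lemma}\label{bridge}
Let $P$ be an infinite connected graph of bounded degree, with effective resistance $\rho\leq7/12$ from a vertex $o$ to infinity. Let $G$ consist of two copies of $P$ and one edge, the \emph{bridge}, joining the two copies of $o$. For the synchronous model with $\epsilon=2$, there are initial opinions in $[-9/4,9/4]$ such that the bridge switches infinitely often and $u_i(t)\not\to0$ for some $i$.
\end{lemma}

\begin{proof}
Give the two copies opposite opinions $y$ and $-y$. This symmetry is preserved, and the bridge is open exactly when $|y_o|\leq1$. Below, neighbors, degrees and balls refer to $P$. Let $M$ be the matrix that averages over a vertex and its neighbors. Let $M_0$ agree with $M$ except in row $o$, where
$$(M_0y)_o=\frac{1}{\deg(o)+2}\sum_{j\sim o}y_j.$$
If all edges of $P$ are open, one step of the dynamics applies $M_0$ when the bridge is open and $M$ when it is blocked. We have $0\leq M_0\leq M$ entrywise. Since $P$ is transient, $M^tf$ and $M_0^tf$ tend to zero pointwise for every finitely supported $f$.

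Let $\pi_v$ be the probability that simple random walk from $v$ ever visits $o$. Then $\pi_o=1$, $\pi$ is harmonic off $o$, and $\sum_{j\sim o}(1-\pi_j)=1/\rho$. Put
$$\ell=1-\frac{2\rho}{1+2\rho}\,\pi,\qquad\hbox{so that}\qquad1\geq\ell\geq\ell_o=\frac1{1+2\rho}\geq\frac6{13}.$$
We have $\sum_{j\sim o}(\ell_j-\ell_o)=2\ell_o$, and hence $M\ell\geq M_0\ell=\ell$. Also $M_01\leq M1=1$. So both matrices preserve the set
$$Y=\{y:\tfrac34\ell\leq y\leq\tfrac94\}.$$
For $y\in Y$ all edges of $P$ are open, because $9/4-9/26<2$. Thus the dynamics preserves $Y$.

Suppose that $y(0)\in Y$ equals $\frac94\ell$ outside a finite set. Then so does each $y(t)$, with a finite set depending on $t$. If the bridge were open from some time on, then $y_o(t)$ would tend to $\frac94\ell_o\geq27/26>1$, a contradiction. So the bridge is blocked at arbitrarily late times. Likewise, suppose that $y(0)\in Y$ equals $3/4$ outside a finite set. If the bridge were blocked from some time on, then $y_o(t)$ would tend to $3/4<1$. So it is open at arbitrarily late times.

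The value $y_o(t)$ depends only on the restriction of $y(0)$ to $B(o,t)$. Start with $t_0=0$ and $y_o(0)=3/4$. Having fixed $y(0)$ on $B(o,t_n)$, extend it by $\frac94\ell$ if $n$ is even and by $3/4$ if $n$ is odd. Choose $t_{n+1}>t_n$ at which the bridge is blocked or open, respectively, and keep the values on $B(o,t_{n+1})$. This defines $y(0)\in Y$ for which the bridge switches infinitely often.

Finally, we have
$$\sum_{j\sim o}(y_j-y_o)-n_ou_o=2y_o\mathbf{1}\{\hbox{the bridge is open}\}.$$
If $u_i(t)\to0$ for all $i$, the increments in time of the left side would tend to zero. But the right side changes by at least $9/13$ at every switch.
\end{proof}

We turn to invariant opinions. In the synchronous model on a fixed finite profile, $\sum_in_i\norm{x_i}^2$ is nonincreasing, but it can jump upward when an edge switches. We replace $n_i$ by $n_i-e_i/\epsilon^2$, which on a regular graph equals $\Delta+1-h_i/\epsilon^2$ and so is continuous in the opinions. A multiple of $h_i$ absorbs the resulting errors.

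\begin{lemma}\label{Lyapunov}
Under the assumptions of Theorem~\ref{Thm: invariant}, let $q_i=\norm{x_i}^2$, $A=1+32\Delta^2/(p\epsilon^2)$ and
$$\Lambda_t=\Ex\big[\big((\Delta+1)\epsilon^2-h_o(t)\big)q_o(t)+Ah_o(t)\big].$$
Then
$$\Lambda_{t+1}\leq\Lambda_t-\frac{p\epsilon^2}{2}\Ex\,e_o(t)\qquad\hbox{and}\qquad\epsilon^2\,\Ex\,q_o(t)\leq\Lambda_t\leq\frac{288\Delta^3}{p\epsilon^2}\,\Ex\,q_o(t).$$
\end{lemma}

\begin{proof}
The whole process is invariant, and the generating set is closed under inversion. Hence
\begin{equation}\label{Eq: transport}
\Ex\sum_{j\sim o}g_{oj}=\Ex\sum_{j\sim o}g_{jo}
\end{equation}
for every bounded function $g_{ij}$ of the process that commutes with translations. In particular, $2\Ex\langle x_o,F_o\rangle=-\Ex\,e_o$. Put $w_i=A-q_i(t+1)\in[A-1,A]$. Since $(\Delta+1)\epsilon^2-h_o=\epsilon^2n_o-e_o$,
$$\Lambda_{t+1}-\Lambda_t=\Ex\big[(\epsilon^2n_o-e_o)(q_o(t+1)-q_o)\big]+\Ex\big[w_o(h_o(t+1)-h_o)\big].$$
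We have
$$n_o(q_o(t+1)-q_o)=2(1-\alpha_o)\langle x_o,F_o\rangle+n_o\norm{u_o}^2,\qquad|q_o(t+1)-q_o|\leq2\norm{u_o},$$
and $\alpha_o(t)$ is independent of $x(t)$. So the first expectation is at most
$$\Ex\big[-p\epsilon^2e_o+\epsilon^2n_o\norm{u_o}^2+2e_o\norm{u_o}\big]\leq\Ex\big[-p\epsilon^2e_o+12\Delta\sqrt{e_o}\,\norm{u_o}\big],$$
where we used $\epsilon^2n_o\leq8\Delta$ and $\norm{u_o}\leq\sqrt{e_o}\leq2\Delta$. By~\eqref{Eq: f1},~\eqref{Eq: transport} and~\eqref{Eq: f2}, the second expectation is at most
$$\Ex\sum_{j\sim o}(w_o+w_j)f_{oj}\leq\Ex\big[-4(A-1)\norm{u_o}^2+4\Delta\sqrt{e_o}\,\norm{u_o}\big].$$
The first assertion follows, because $16\Delta\sqrt{e_o}\,\norm{u_o}\leq\frac12p\epsilon^2e_o+4(A-1)\norm{u_o}^2$.

The lower bound on $\Lambda_t$ comes from $0\leq h_o\leq\Delta\epsilon^2$. For the upper bound, use $\Ex\,h_o\leq4\Delta\Ex\,q_o$, $(\Delta+1)\epsilon^2\leq4\Delta A$ and $A\leq36\Delta^2/(p\epsilon^2)$.
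\end{proof}

Thus a second moment that is small at one time stays small forever. This gives a finite time criterion for consensus. The last part of its proof follows the argument of H\"aggstr\"om and Hirscher~\cite[Theorem 3.1]{HH} for the Deffuant model.

\begin{lemma}\label{criterion}
Consider the synchronous model on $\Z^d$ with i.i.d.\ initial opinions in $[-1/2,1/2]$ and $1/2<\epsilon\leq1$. There is an absolute constant $C_0$ such that, if
$$C_0d^3\,\Ex\,x_o(T)^2<(\epsilon-1/2)^2\quad\hbox{for some }T,$$
then weak consensus holds almost surely.
\end{lemma}

\begin{proof}
By Lemma~\ref{Lyapunov} with $p=1$ and $\Delta=2d$, we have $\Ex\,x_o(t)^2\leq C_0d^3\,\Ex\,x_o(T)^2$ for all $t\geq T$, where $C_0=288\cdot8\cdot16$. The same lemma gives $\sum_te_i(t)<\infty$ almost surely for all $i$. So the dynamics settles by Lemma~\ref{switch}, and it suffices to show that the limit profile is $G$.

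The event that some edge is eventually blocked is translation invariant, so its probability is zero or one. Suppose that it is one. Let $v$ be an endpoint of such an edge that is closest to $o$. Every edge of a shortest path from $o$ to $v$ is eventually open, so $x_o(t)-x_v(t)\to0$. Moreover $|x_v(t)|>\epsilon-1/2$ for large $t$, because all opinions lie in $[-1/2,1/2]$. Fatou's lemma gives $\liminf_t\Ex\,x_o(t)^2\geq(\epsilon-1/2)^2$, a contradiction.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm: plane}]
Apply Lemma~\ref{key} with $\eta=\min\{\eta(\delta),\eta(\epsilon/3)\}$. By Lemma~\ref{cutoff}(b), at every time with $e_o(t)>\delta^2$ there is a vertex $v$ with $\norm{u_v(t)}>\eta$ and $W_v\geq\exp(-r(\delta)/R)$. This gives the first inequality in~\eqref{Eq: main}, with $C_1=2\eta^{-2}\exp(r(\delta)/R)$. The second holds because $h_i(0)\leq\kappa\epsilon^2$ and $\sum_iW_i\leq1+\sum_{r\geq1}\kappa r^2\exp(-r/R)$.

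By Lemma~\ref{switch}, each edge switches at most $3C_2$ times, where $C_2$ is taken for $\delta=\epsilon/3$. Since $\delta$ is arbitrary, $e_i(t)\to0$ for all $i$, and Lemma~\ref{switch} gives the remaining assertions.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm: space}]
It suffices to find a graph as in Lemma~\ref{bridge} as an induced subgraph of $G$. Indeed, take the threshold $2$ and give all other vertices the opinion $5$. As $5-9/4>2$, they never interact with the subgraph. Multiplying all opinions by $\epsilon/2\leq1/5$ then gives opinions in $[-1,1]$ and threshold $\epsilon$.

Regard $\Z^3$ as an induced subgraph of $\Z^d$. Let $P\subset\Z^3$ consist of $o=0$ and all points whose first nonzero coordinate is positive, and let $P'=(-1,0,0)-P$. These sets are disjoint and induce isomorphic connected graphs. An edge between them joins $(0,a,b)$ to $(-1,a,b)$, where both $(0,a,b)$ and $(0,-a,-b)$ lie in $P$. Hence $a=b=0$, and the only such edge joins the two copies of $o$.

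To bound the resistance we use the P\'olya urn flow~\cite{LevinPeres} on the octant $\Z_{\geq0}^3$. From a point $a$ with $a_1+a_2+a_3=n$, it sends
$$\frac{a_l+1}{n+3}\binom{n+2}{2}^{-1}$$
in the $l$th positive direction. For $n\geq1$, the inflow and the outflow at $a$ both equal $\binom{n+2}{2}^{-1}$, so this is a unit flow from the corner. The average of $\sum_l(a_l+1)^2$ over the $\binom{n+2}{2}$ points of level $n$ is $(n+2)(n+3)/2$. So the sum of the squared values of the flow is
$$\sum_{n\geq0}\frac{1}{(n+1)(n+3)}=\frac34.$$
The set $P\setminus\{o\}$ contains the three disjoint octants
$$\{v_1\geq1,\,v_2\leq0,\,v_3\leq0\},\quad\{v_1\geq0,\,v_2\geq1,\,v_3\leq0\},\quad\{v_1\geq0,\,v_2\geq0,\,v_3\geq1\},$$
whose corners are neighbors of $o$. Send $1/3$ from $o$ to each corner and continue with one third of the urn flow. This gives $\rho\leq\frac13(1+\frac34)=\frac7{12}$.

For the tree, let $\lambda=2^{1/(1+\gamma)}$, and choose $n_0$ so that the integers $\lceil\lambda^n\rceil$, $n\geq n_0$, are distinct. Take the rooted tree in which vertices at these heights have two children and all other vertices have one. It has at least $ck^{1+\gamma}$ vertices at height $k$, for some $c>0$. The equally splitting flow therefore shows that its resistance is finite. An interval of length $2r$ contains at most $1+\log_\lambda(2r+2)$ branching heights. Every ball of radius $r$ lies among the descendants of some vertex within $2r$ generations, so it has at most $2(2r+1)(2r+2)^{1+\gamma}$ vertices. Identify the roots of enough copies to obtain a tree $P$ with $\rho\leq7/12$. The graph $G$ of Lemma~\ref{bridge} is then a tree with the required growth.
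\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm: invariant}]
Summing the first inequality of Lemma~\ref{Lyapunov} gives
$$\sum_{t\geq0}\Ex\,e_o(t)\leq\frac{2\Lambda_0}{p\epsilon^2}\leq\frac{576\,\Delta^3}{p^2\epsilon^4}.$$
By Lemma~\ref{switch} and Markov's inequality, the expected number of switches of an edge is at most $27/\epsilon^2$ times this sum. Almost surely $e_i(t)\to0$ for all $i$, so the dynamics settles by Lemma~\ref{switch}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Thm: consensus}]
Translate the opinions to $[-1/2,1/2]$. All thresholds $\epsilon\geq1$ give the same dynamics, so let $1/2<\epsilon\leq1$. Let $M$ be the symmetric matrix that averages over a vertex and its $2d$ neighbors. If the opinions in $B(o,T)$ at time $s$ lie in an interval of length $\epsilon$, then by induction
\begin{equation}\label{Eq: linear}
x_o(s+T)=(M^Tx(s))_o.
\end{equation}

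First fix $d$. With probability $\epsilon^{|B(o,T)|}$, all initial opinions in $B(o,T)$ lie in $[-\epsilon/2,\epsilon/2]$. Hence
$$\Ex\,x_o(T)^2\leq\tfrac1{12}M^{2T}(o,o)+1-\epsilon^{|B(o,T)|}.$$
The return probability $M^{2T}(o,o)$ tends to zero. Choosing $T$ large, we see that Lemma~\ref{criterion} applies to all $\epsilon$ above some $\epsilon_d<1$.

Next we obtain a bound for large $d$. For $y\in[-1/2,1/2]$, let $\mu(y)$ be the midpoint of $I(y)=[y-\epsilon,y+\epsilon]\cap[-1/2,1/2]$. This interval has length at least $1/2$, and $|\mu(y)|\leq|y|/2$. Call $i$ \emph{good} if
$$|x_i(1)-\mu(x_i(0))|\leq\tfrac1{20}\qquad\hbox{and}\qquad\#\{j\sim i:|x_j(0)|\leq\tfrac14\}\geq\tfrac25(2d+1).$$
Given $x_i(0)=y$, we have
$$n_i(0)\big(x_i(1)-\mu(y)\big)=y-\mu(y)+\sum_{j\sim i}\big(x_j(0)-\mu(y)\big)\mathbf{1}\{x_j(0)\in I(y)\}.$$
The terms of the sum are independent, centered and bounded by one. Both $n_i(0)-1$ and the number of neighbors with $|x_j(0)|\leq1/4$ are binomial with $2d$ trials and mean at least $d$. By Hoeffding's inequality, $i$ fails to be good with probability at most $C\exp(-cd)$, for absolute constants $C,c>0$.

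Suppose that $i$ and all its neighbors are good. At time $1$, their opinions have absolute value at most $3/10$. The neighbors with $|x_j(0)|\leq1/4$ satisfy $|x_j(1)|\leq7/40$. Since $3/10+7/40<1/2$, they belong to $\mathscr{N}_i(1)$, and they form at least $2/5$ of it. Thus
$$|x_i(2)|\leq\tfrac35\cdot\tfrac3{10}+\tfrac25\cdot\tfrac7{40}=\tfrac14.$$
Fix an integer $l\geq1$. If all vertices of $B(o,2l+1)$ are good, then~\eqref{Eq: linear} holds with $s=2$ and $T=2l$. The variables $x_v(2)$ are centered by symmetry, and any two at distance greater than $4$ are independent. Also $|B(o,r)|\leq(2d+1)^r$, and $M^{2l}(o,v)\leq M^{2l}(o,o)$ by the Cauchy-Schwarz inequality. Therefore
$$\Ex\,x_o(2l+2)^2\leq(2d+1)^4M^{2l}(o,o)+C(2d+1)^{2l+1}\exp(-cd).$$
A closed walk of length $2l$ moves in at most $l$ coordinates, so
$$M^{2l}(o,o)\leq\frac{d^l(2l+1)^{2l}}{(2d+1)^{2l}}.$$
It follows that $\Ex\,x_o(2l+2)^2\leq C(l)d^{4-l}$, where $C(l)$ depends only on $l$. By Lemma~\ref{criterion}, weak consensus holds almost surely whenever
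$$\epsilon>\tfrac12+\sqrt{C_0C(l)}\,d^{(7-l)/2}.$$
Taking $l\geq2a+7$ proves the second assertion. In particular, weak consensus holds for all $\epsilon>3/4$ in all but finitely many dimensions. The first assertion follows by taking for $\epsilon_*$ the maximum of $3/4$ and the numbers $\epsilon_d$ of the remaining dimensions.
\end{proof}

\section{Statements and Declarations}
\subsection{Data availability}
The results are theoretical and rely on no data or computation.

\end{document}
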